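# A Direct Soundness Proof for the Failure Calculus CRWLF

Claude

*Autonomous unpublished manuscript*

**Abstract.** A calculus for proving that a computation fails must never declare the failure of one that can succeed. For functional logic programs, López-Fraguas and Sánchez-Hernández established this property of their calculus *CRWLF* with respect to the rewriting logic *CRWL*. Their argument combines a consistency theorem for *CRWLF* with a translation between the calculi. We give a proof that needs neither, by a single induction on *CRWL*-derivations. The programs are those of the original theorem: they have no extra variables and do not use the primitive *fails*. We make explicit the tacit assumption that every function symbol has a defining rule, without which the theorem is false.

## 1 Introduction

This paper concerns the correctness of reasoning about failure in functional logic programs. In logic programming, the usual source of negative information is negation as failure (Clark 1978). Its functional counterpart is failure of reduction to head normal form. This is delicate when functions are non-strict and non-deterministic: all alternatives must be accounted for, and a failing argument need not make a call fail.

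The logic *CRWL* (González-Moreno et al. 1999) assigns to an expression $e$ the set $[\![e]\!]$ of its partial values, so that failure means $[\![e]\!]=\{\bot\}$. López-Fraguas and Sánchez-Hernández (2000; 2004) introduced the calculus *CRWLF* to prove such facts. It derives statements $e\lhd\mathcal C$, where $\mathcal C$ is a finite set of approximate results in which a constant $\mathsf F$ marks failure. We cite their 2004 paper as [LS]. Its final result, Theorem 2, is the soundness of failure for *CRWL*-programs:

$$\mathcal P\vdash_{CRWLF}e\lhd\{\mathsf F\}\quad\Longrightarrow\quad[\![\hat e]\!]=\{\bot\},$$

where $\hat e$ is $e$ with $\mathsf F$ replaced by $\bot$. These programs have no extra variables and do not call *fails*. Each function symbol must also have a rule (see Example 2).

The proof in [LS] first shows that any two sets derived for an expression are consistent. It then translates *CRWL*-derivations into *CRWLF* in order to apply that fact. Later work gave a set-oriented reformulation of the framework (López-Fraguas and Sánchez-Hernández 2001) and addressed its implementation (Sánchez-Hernández 2006). We know of no other route to the theorem, although we have not examined the full texts of these two papers. The Isabelle formalization by López-Fraguas et al. (2009) treats *CRWL* without failure.

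Our proof treats $e\lhd\mathcal C$ purely as an upper bound on the values of $e$, reading $\bot$ in $\mathcal C$ as "anything". The closing discussion of [LS] considers this reading and sets it aside, because it invalidates the rules that prove conditions to be true. But those rules serve only to justify applying a program rule, and for an upper bound only *discarding* a program rule needs justification. It is therefore enough to follow a successful *CRWL*-derivation and check that *CRWLF* cannot have discarded the program rules it uses.

Following a concrete derivation inside an abstract one is a standard method in the abstract interpretation of natural semantics (Schmidt 1995; Bodin et al. 2015). The consistency relation on terms, and its use to strengthen an induction hypothesis, come from [LS]. No result of these works is assumed.

Sections 2 and 3 present the two calculi and one elementary fact about terms. Section 4 contains the proof. Section 5, which the proof does not need, recovers the consistency theorem as well. Section 6 compares the two arguments.

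## 2 The CRWL Framework

We use the variant of *CRWL* considered in [LS].

### 2.1 Technical Preliminaries

Fix disjoint sets $DC$ of constructors and $FS$ of function symbols, with arities, and a set of variables. They generate the set $Term$ of total terms. The terms without function symbols, called *c-terms*, form $CTerm$. Allowing a new constant $\bot\notin DC$ gives $Term_\bot$ and $CTerm_\bot$. Bars denote tuples.

Two c-terms have an *$S$-clash* if at some common position they carry different symbols, both in $S$. We write

- $u\downarrow u'$ if $u=u'$ and $u\in CTerm$;
- $u\uparrow u'$ if $u$ and $u'$ have a $DC$-clash.

### 2.2 The Proof Calculus for CRWL

A *CRWL-program* $\mathcal P$ is a finite set of rules

$$R:\qquad f(p_1,\dots,p_n)\to r\Leftarrow\Gamma .$$

Here $f\in FS$, $\bar p$ is a linear tuple of total c-terms, and $r\in Term$. The list $\Gamma$ consists of conditions $l\bowtie l'$ (joinability) and $l\mathrel{<\!>}l'$ (divergence), with $l,l'\in Term$. There are no extra variables: every variable of $r$ or $\Gamma$ occurs in $\bar p$. The set of rules for $f$ is $\mathcal P_f$. **Throughout, we assume $\mathcal P_f\neq\emptyset$ for every $f\in FS$.**

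Table 1 gives the calculus. In rule 4, $f(\bar p)\to r\Leftarrow\Gamma$ belongs to $\mathcal P$, and $\sigma$ maps variables to $CTerm_\bot$.

**Table 1.** The *CRWL* rules.

$$(1)\ \frac{}{a\to\bot}\qquad(2)\ \frac{}{X\to X}\qquad(3)\ \frac{a_1\to u_1\ \cdots\ a_n\to u_n}{c(\bar a)\to c(\bar u)}\ \ c\in DC$$

$$(4)\ \frac{a_1\to p_1\sigma\ \cdots\ a_n\to p_n\sigma\qquad\Gamma\sigma\qquad r\sigma\to u}{f(\bar a)\to u}\ \ u\neq\bot$$

$$(5)\ \frac{a\to u\quad a'\to u'}{a\bowtie a'}\ \ u\downarrow u'\qquad(6)\ \frac{a\to u\quad a'\to u'}{a\mathrel{<\!>}a'}\ \ u\uparrow u'$$

The denotation of $a\in Term_\bot$ is $[\![a]\!]=\{u\in CTerm_\bot\mid\mathcal P\vdash_{CRWL}a\to u\}$.

## 3 The CRWLF Framework

We begin with an example, adapted from [LS], that suggests the invariant of the proof.

### 3.1 An Illustrative Example

**Example 1.** Take constructors $z,s$ and the rules

$$pos\to s(z)\qquad pos\to s(pos)\qquad g(z)\to z\qquad id(X)\to X .$$

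*CRWLF* derives $pos\lhd\{s(\bot)\}$, which says that every value of $pos$ other than $\bot$ starts with $s$. This suffices to discard the rule for $g$ and conclude $g(pos)\lhd\{\mathsf F\}$.

Now consider $id(pos)$. *CRWL* may pass the argument $s(z)$ while *CRWLF* passes $s(\bot)$. The reverse can also happen, since $pos\lhd\{s(z),s(s(\bot))\}$ is derivable too. After parameter passing, the two calculi thus work on different expressions, which agree except where one of them has $\bot$.

### 3.2 Technical Preliminaries

*CRWLF* adds a constant $\mathsf F\notin DC$, which never occurs in programs. This gives the sets $Term_{\bot,\mathsf F}$ and $CTerm_{\bot,\mathsf F}$. Terms may also contain a unary primitive $\mathit{fails}\notin DC\cup FS$, whose results $\mathit{true}$ and $\mathit{false}$ belong to $DC$. In *CRWL*, only rule 1 applies to a term with root $\mathit{fails}$.

On $CTerm_{\bot,\mathsf F}$, the relations $\downarrow$ and $\uparrow$ keep their definitions. There are two further relations, which are not their logical negations:

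- $t\not\downarrow t'$ holds if $t$ or $t'$ contains $\mathsf F$, or if they have a $DC$-clash.
- $\not\uparrow$ is the least symmetric relation such that (i) $X\not\uparrow X$; (ii) $\mathsf F\not\uparrow t$ for all $t$; and (iii) $c(\bar t)\not\uparrow c(\bar t')$ whenever $c\in DC$ and $t_i\not\uparrow t'_i$ for all $i$.

**Definition 1 (Consistency).** Terms $e,e'\in Term_{\bot,\mathsf F}$ are *consistent*, written $e\sim e'$, if one of them is $\bot$, or if $e=h(e_1,\dots,e_n)$ and $e'=h(e'_1,\dots,e'_n)$ with $e_i\sim e'_i$ for all $i$. Variables and $\mathsf F$ count as symbols $h$ with $n=0$. Tuples are compared componentwise.

This is the recursive form of the definition in [LS], which asks that the two terms can be made equal by filling in occurrences of $\bot$. The relation is symmetric, and $\hat e\sim e$ for every $e$.

The next proposition describes how consistency interacts with matching and with the tests on values.

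**Proposition 1.**

a) *Let $\bar p$ be a tuple of total c-terms, and let $\bar p\sigma\sim\bar t$. Then no $p_i$ has a $DC\cup\{\mathsf F\}$-clash with $t_i$. If moreover $\bar t=\bar p\theta$, then $r\sigma\sim r\theta$ for every term $r$ whose variables occur in $\bar p$.*

b) *Let $u\sim t$ and $u'\sim t'$, all in $CTerm_{\bot,\mathsf F}$. Then $u\downarrow u'$ and $t\not\downarrow t'$ cannot both hold. Neither can $u\uparrow u'$ and $t\not\uparrow t'$.*

*Proof.* a) Consistent terms have consistent subterms at every common position, so they have no $DC\cup\{\mathsf F\}$-clash. A clash of $p_i$ with $t_i$ would also be a clash of $p_i\sigma$ with $t_i$, which proves the first claim. If $\bar t=\bar p\theta$, the subterms at an occurrence of $X$ in $\bar p$ give $X\sigma\sim X\theta$. Hence $r\sigma\sim r\theta$.

b) If $u\downarrow u'$, then $t$ and $t'$ are obtained from the same total c-term by replacing subterms with $\bot$. They therefore contain no $\mathsf F$ and have no $DC$-clash.

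For the second claim, which is symmetric, we show by induction on the definition of $t\not\uparrow t'$ that $u$ and $u'$ have no $DC$-clash. In cases (i) and (ii), $u$ is a variable, $\mathsf F$ or $\bot$, so it contains no symbol of $DC$. In case (iii), either one of $u,u'$ is $\bot$, or both have root $c$ and the induction hypothesis applies to their arguments. ∎

### 3.3 The Proof Calculus for CRWLF

A *CRWLF-program* is defined like a *CRWL*-program, except that $\mathit{fails}$ may occur in bodies and conditions. Table 2 gives the calculus of [LS], with its original numbering.

The auxiliary statement $f(\bar t)\lhd_R\mathcal C$ describes the contribution of one program rule $R=(f(\bar p)\to r\Leftarrow\Gamma)$. The substitution $\theta$ maps variables to $CTerm_{\bot,\mathsf F}$. If $\diamond$ is $\bowtie$ or $\mathrel{<\!>}$, its complement $\tilde\diamond$ is $\not\bowtie$ or $\mathrel{<\!/\!>}$, respectively.

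**Table 2.** The *CRWLF* rules.

$$(1)\ \frac{}{e\lhd\{\bot\}}\qquad(2)\ \frac{}{X\lhd\{X\}}$$

$$(3)\ \frac{e_1\lhd\mathcal C_1\ \cdots\ e_n\lhd\mathcal C_n}{c(\bar e)\lhd\{c(\bar t)\mid\bar t\in\prod_i\mathcal C_i\}}\ \ c\in DC\cup\{\mathsf F\}$$

$$(4)\ \frac{e_1\lhd\mathcal C_1\ \cdots\ e_n\lhd\mathcal C_n\qquad f(\bar t)\lhd_R\mathcal C_{R,\bar t}\ \text{ for all }R\in\mathcal P_f,\ \bar t\in\prod_i\mathcal C_i}{f(\bar e)\lhd\bigcup_{R,\bar t}\mathcal C_{R,\bar t}}\ \ f\in FS$$

$$(5)\ \frac{}{f(\bar t)\lhd_R\{\bot\}}\qquad(6)\ \frac{r\theta\lhd\mathcal C\quad\Gamma\theta}{f(\bar p\theta)\lhd_R\mathcal C}\qquad(7)\ \frac{l\theta\mathrel{\tilde\diamond}l'\theta}{f(\bar p\theta)\lhd_R\{\mathsf F\}}\ \ (l\diamond l')\in\Gamma$$

$$(8)\ \frac{}{f(\bar t)\lhd_R\{\mathsf F\}}\ \ \text{some }p_i\text{ has a }DC\cup\{\mathsf F\}\text{-clash with }t_i$$

$$(9)\ \frac{e\lhd\mathcal C\quad e'\lhd\mathcal C'}{e\bowtie e'}\ \ t\downarrow t'\text{ for some }t\in\mathcal C,\ t'\in\mathcal C'$$

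$$(10)\ \frac{e\lhd\mathcal C\quad e'\lhd\mathcal C'}{e\mathrel{<\!>}e'}\ \ t\uparrow t'\text{ for some }t\in\mathcal C,\ t'\in\mathcal C'$$

$$(11)\ \frac{e\lhd\mathcal C\quad e'\lhd\mathcal C'}{e\not\bowtie e'}\ \ t\not\downarrow t'\text{ for all }t\in\mathcal C,\ t'\in\mathcal C'$$

$$(12)\ \frac{e\lhd\mathcal C\quad e'\lhd\mathcal C'}{e\mathrel{<\!/\!>}e'}\ \ t\not\uparrow t'\text{ for all }t\in\mathcal C,\ t'\in\mathcal C'$$

$$(13)\ \frac{e\lhd\{\mathsf F\}}{\mathit{fails}(e)\lhd\{\mathit{true}\}}\qquad(14)\ \frac{e\lhd\mathcal C}{\mathit{fails}(e)\lhd\{\mathit{false}\}}\ \ \mathcal C\not\subseteq\{\bot,\mathsf F\}$$

Every derived set is nonempty. Indeed, rules 3, 4 and 6 preserve nonemptiness, rule 4 because $\mathcal P_f\neq\emptyset$, and the other rules that produce sets produce singletons.

Nonemptiness is used tacitly in [LS], where $\{\bot\}$ is taken to be consistent with every derived set. The next example shows that the assumption behind it cannot be dropped.

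**Example 2.** Suppose that the function symbol $b$ has no rules, and take the program

$$q(X)\to z\qquad k\to z\Leftarrow q(b)\bowtie z .$$

Rule 4 gives $b\lhd\emptyset$ and then $q(b)\lhd\emptyset$. Rule 11 gives $q(b)\not\bowtie z$ vacuously, so rules 7 and 4 give $k\lhd\{\mathsf F\}$. Yet *CRWL* proves $k\to z$, using $b\to\bot$.

To admit symbols without rules, one can let rule 4 return $\{\mathsf F\}$ for them. The proof in the next section then applies unchanged.

## 4 CRWLF related to CRWL

We show that a set derived in *CRWLF* covers every value derived in *CRWL*. As Example 1 suggests, the two expressions are only required to be consistent.

**Lemma 1 (Covering).** *Let $\mathcal P$ be a CRWL-program, and let $a\in Term_\bot$ and $e\in Term_{\bot,\mathsf F}$ satisfy $a\sim e$. If $\mathcal P\vdash_{CRWL}a\to u$ and $\mathcal P\vdash_{CRWLF}e\lhd\mathcal C$, then $u\sim t$ for some $t\in\mathcal C$.*

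*Proof.* We use induction on the size of the derivation of $a\to u$, for all $e$ and $\mathcal C$.

If either derivation ends with rule 1, any element of the nonempty set $\mathcal C$ will do. Otherwise neither $a$ nor $e$ is $\bot$. So $a=h(\bar a)$ and $e=h(\bar e)$ with $\bar a\sim\bar e$, and the two derivations end with rules of the same number, 2, 3 or 4. Their premises include $a_i\to u_i$ and $e_i\lhd\mathcal C_i$ for each argument. The induction hypothesis gives a tuple

$$\bar t\in\textstyle\prod_i\mathcal C_i\qquad\text{with}\qquad\bar u\sim\bar t .$$

For rules 2 and 3 we are done, because $u=h(\bar u)\sim h(\bar t)\in\mathcal C$.

For rule 4, the *CRWL*-derivation uses a program rule $R=(h(\bar p)\to r\Leftarrow\Gamma)$ and a substitution $\sigma$. Thus $\bar u=\bar p\sigma$, and there are subderivations of $\Gamma\sigma$ and $r\sigma\to u$. For this $R$ and the tuple $\bar t$ above, the *CRWLF*-derivation has a premise $h(\bar t)\lhd_R\mathcal D$ with $\mathcal D\subseteq\mathcal C$. Consider the rule that yields this premise.

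- *Rule 5.* Then $u\sim\bot\in\mathcal D$.

- *Rule 6.* Then $\bar t=\bar p\theta$ and $r\theta\lhd\mathcal D$. By Proposition 1(a), $r\sigma\sim r\theta$. The induction hypothesis for $r\sigma\to u$ gives the required $t\in\mathcal D$.

- *Rule 7 is impossible.* We would have $\bar t=\bar p\theta$ and a condition $l\diamond l'$ in $\Gamma$ such that $l\theta\mathrel{\tilde\diamond}l'\theta$ is inferred from some $l\theta\lhd\mathcal E$ and $l'\theta\lhd\mathcal E'$. The *CRWL*-derivation infers $l\sigma\diamond l'\sigma$ from some $l\sigma\to v$ and $l'\sigma\to v'$. By Proposition 1(a) and the induction hypothesis, there are $w\in\mathcal E$ and $w'\in\mathcal E'$ with $v\sim w$ and $v'\sim w'$. The side conditions of the two inferences give either $v\downarrow v'$ and $w\not\downarrow w'$, or $v\uparrow v'$ and $w\not\uparrow w'$. This contradicts Proposition 1(b).

- *Rule 8 is impossible*, by Proposition 1(a), since $\bar p\sigma\sim\bar t$. ∎

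The main result follows at once.

**Theorem 1 (Soundness of failure; Theorem 2 of [LS]).** *Let $\mathcal P$ be a CRWL-program in which every function symbol has a rule, and let $e\in Term_{\bot,\mathsf F}$. If $\mathcal P\vdash_{CRWLF}e\lhd\{\mathsf F\}$, then $[\![\hat e]\!]=\{\bot\}$.*

*Proof.* Rule 1 gives $\bot\in[\![\hat e]\!]$. Conversely, let $u\in[\![\hat e]\!]$. Since $\hat e\sim e$, Lemma 1 gives $u\sim\mathsf F$. As $u\in CTerm_\bot$, this forces $u=\bot$. ∎

**Remark.** The proof of Lemma 1 never uses the premise $\Gamma\theta$ of rule 6. It needs finiteness of the *CRWLF*-derivation only to know that its sets are nonempty. Hence the lemma and the theorem remain true if that premise is deleted, and if infinite *CRWLF*-derivations with nonempty sets are admitted.

For instance, let $loop\to loop$ be the only rule for $loop$. Alternating rules 4 and 6 forever derives $loop\lhd\{\mathsf F\}$, and indeed $[\![loop]\!]=\{\bot\}$. A tree of the same shape derives $loop\lhd\{z\}$, although $z\not\sim\mathsf F$. So the proof works even in a setting where the consistency theorem is false.

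## 5 Consistency of CRWLF

The consistency theorem has independent interest, because it also covers programs that use $\mathit{fails}$. We include a proof so that both theorems of [LS] are available here. It is essentially the original argument, shortened by Proposition 1 and by an induction that treats the two derivations symmetrically. Derivations are again the finite ones of Table 2.

**Theorem 2 (Consistency).** *Let $\mathcal P$ be a CRWLF-program in which every function symbol has a rule. Suppose that $e\sim e'$, and that $e\lhd\mathcal C$ and $e'\lhd\mathcal C'$ are derivable. Then every element of either set is consistent with some element of the other.*

The case $e=e'$ is Theorem 1 of [LS].

*Proof.* We use induction on the sum of the sizes of the derivations. By symmetry, it suffices to find an element of $\mathcal C'$ consistent with a given $u\in\mathcal C$. If either derivation ends with rule 1, any element will do. Otherwise $e$ and $e'$ have the same root $h$ and consistent arguments.

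Suppose $h=\mathit{fails}$. If one derivation ended with rule 13 and the other with rule 14, the induction hypothesis would make $\mathsf F$ consistent with a term other than $\bot$ and $\mathsf F$. So they end with the same rule, and $\mathcal C=\mathcal C'$.

In the other cases, $u$ arises from a tuple $\bar u$ in the product of the argument sets of the first derivation. The induction hypothesis gives $\bar t\sim\bar u$ in the corresponding product of the second. For rules 2 and 3, take $h(\bar t)$. For rule 4, there are a program rule $R=(h(\bar p)\to r\Leftarrow\Gamma)$ and premises

$$h(\bar u)\lhd_R\mathcal D,\qquad h(\bar t)\lhd_R\mathcal D',\qquad\text{with }u\in\mathcal D\text{ and }\mathcal D'\subseteq\mathcal C' .$$

- If either premise comes from rule 5, any element of $\mathcal D'$ will do.
- If each comes from rule 7 or 8, then $\mathcal D=\mathcal D'=\{\mathsf F\}$.
- If both come from rule 6, the two instances of $r$ are consistent by Proposition 1(a), and the induction hypothesis applies.
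- Otherwise one comes from rule 6, with argument tuple $\bar p\sigma$, and the other from rule 7 or 8. Proposition 1(a) excludes rule 8, so the other tuple is some $\bar p\theta$. For some condition $l\diamond l'$ in $\Gamma$, one derivation then infers $l\sigma\diamond l'\sigma$ by rule 9 or 10, with witnesses $v,v'$. The other infers $l\theta\mathrel{\tilde\diamond}l'\theta$ by rule 11 or 12. Proposition 1(a) and the induction hypothesis give $w\sim v$ and $w'\sim v'$ in the sets used by the latter inference. This contradicts Proposition 1(b). ∎

## 6 Final Discussion and Future Work

The soundness of failure rests on Proposition 1 and Lemma 1 alone. The case $a=\hat e$ of Lemma 1 is Proposition 5 of [LS], and the reasons for excluding rules 7 and 8 have counterparts in their Lemma 1. The simplification comes from proving the covering property directly, on the *CRWL*-derivation. It has three effects.

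- **One induction hypothesis replaces seven.** The original route uses a simultaneous induction on four statements for consistency (Lemma 1 of [LS]) and another on three statements for the translation (their Lemma 3). Ours has one induction on derivations, with one statement, and constructs no *CRWLF*-derivation. Monotonicity of the four relations on c-terms is not needed either.

- **Fewer situations arise.** A *CRWL*-derivation only ever applies program rules. We never have to start from a discarded rule, or show that a failure found by one derivation is respected by another. Rules 9 and 10 of *CRWLF* play no part.

- **Less is required of the calculus.** By the remark in Section 4, the argument survives changes that destroy consistency. In particular, it justifies circular proofs of failure whose sets are nonempty.

Like the original theorem, Theorem 1 makes no completeness claim, and it does not interpret $\mathit{fails}$, which has no meaning in *CRWL*. Two natural next steps are to determine which failures have circular proofs, and to mechanize Lemma 1 by extending the Isabelle formalization of *CRWL*.

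## References

Bodin, M., Jensen, T. and Schmitt, A. 2015. Certified abstract interpretation with pretty-big-step semantics. In *Proc. Certified Programs and Proofs (CPP 2015)*. ACM.

Clark, K. L. 1978. Negation as failure. In *Logic and Data Bases*, H. Gallaire and J. Minker, Eds. Plenum Press, 293–322.

González-Moreno, J. C., Hortalá-González, T., López-Fraguas, F. J. and Rodríguez-Artalejo, M. 1999. An approach to declarative programming based on a rewriting logic. *Journal of Logic Programming* 40(1), 47–87.

López-Fraguas, F. J., Merz, S. and Rodríguez-Hortalá, J. 2009. A formalization of the semantics of functional-logic programming in Isabelle. arXiv:0908.0494.

López-Fraguas, F. J. and Sánchez-Hernández, J. 2000. Proving failure in functional logic programs. In *Proc. Computational Logic (CL 2000)*. LNAI 1861, Springer, 179–193.

López-Fraguas, F. J. and Sánchez-Hernández, J. 2001. Functional logic programming with failure: a set-oriented view. In *Proc. LPAR 2001*. LNAI 2250, Springer, 455–469.

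[LS] López-Fraguas, F. J. and Sánchez-Hernández, J. 2004. A proof theoretic approach to failure in functional logic programming. *Theory and Practice of Logic Programming* 4(1–2), 41–74. arXiv:cs/0405102.

Sánchez-Hernández, J. 2006. Constructive failure in functional-logic programming: from theory to implementation. *Journal of Universal Computer Science* 12(11), 1574–1593.

Schmidt, D. A. 1995. Natural-semantics-based abstract interpretation (preliminary version). In *Proc. Static Analysis Symposium (SAS 1995)*. LNCS 983, Springer, 1–18.
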